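\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\card}{card}

\begin{document}

\title{A Short Proof of the Yang--Lv Error Bound for Secure Sensor Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicle can protect a scalar measurement by taking it with $N$ sensors and averaging the $N-q$ readings whose largest deviation from their own average is smallest. Yang and Lv proved that, if at most $q<N/2$ sensors are attacked at each time and the noise is bounded by an unknown $\varepsilon$, this estimate has error at most $3\varepsilon$. We prove their theorem, with the same assumptions and constant, by one chain of inequalities and no lemma. The proof keeps their majority argument and removes the need to estimate the error of an attack-free average. Under the same assumptions, a refinement gives the exact worst-case error for each $N$ and $q$ when ties between subsets are broken arbitrarily. Two small examples illustrate the worst case.
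\end{abstract}

\section{Introduction}
Automated vehicles in a platoon regulate their spacing with range sensors that can be spoofed from a distance. Measuring the same gap several times is a natural defense, provided that the readings can be fused without knowing which of them are false. Yang and Lv \cite{YL}, building on the multi-observer estimator of \cite{Chong}, give a fusion algorithm that needs neither the set of attacked sensors nor the noise bound. Their main result \cite[Theorem~2]{YL} says that its error is at most three times the noise bound when at most $q<N/2$ of the $N$ sensors are attacked at each time. This is the property of the algorithm on which their closed-loop stability analysis rests.

The proof in \cite{YL} begins with a lemma on the error of an attack-free average, obtained by expanding a square and bounding its cross terms. It then passes through the true value to compare that average with each attack-free reading, and finally transfers the estimate to the selected subset. The same proof is given for cloud-based fusion in \cite{YL2}, and the same bound is used for redundant communication channels in \cite{YMNL}. Related rules are older. In \cite[Section~3.2]{HS}, following \cite{NY}, the factor three is proved for the data point with the smallest ball containing a majority of the data. Minimum diameter averaging, which selects a subset by its diameter, is analyzed in \cite{RESAM,MS}. These two rules differ from the algorithm of \cite{YL}.

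Our proof takes from the analysis of minimum diameter averaging the idea of comparing attack-free readings with one another. The largest deviation of a set of numbers from their average cannot exceed their range. This observation replaces both the lemma of \cite{YL} and the passage through the true value. Two ingredients remain: the selected subset scores no worse than an attack-free subset, and it contains an attack-free sensor. Both are already in \cite{YL} and \cite{HS}. The result is the shortest proof of this theorem that we know, but it is a reduction of the known majority argument, and we claim no new principle.

We also determine how much the short proof gives away. For each $q<N/2$ we compute the best constant that is valid for every way of breaking ties. It equals $3-1/q$ when $N=3q$, so no constant smaller than three works for all $N$ and $q$. We have not seen this formula elsewhere. It is not needed for the proof of the main theorem.

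Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:sys} gives the measurement model. Section~\ref{sec:fusion} contains the algorithm and the complete proof of its error bound. The exact constant is derived in Section~\ref{sec:worst} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Sensors are indexed by $\{1,\ldots,N\}$, and $\card(J)$ is the number of elements of a set $J$. For a real signal $v$, we write $\|v\|_\infty=\sup_{t\geq0}|v(t)|$. The least integer not smaller than $x$ is $\lceil x\rceil$.

\section{System Description}\label{sec:sys}
Let $d(t)\in\mathbb{R}$ be the measured quantity, such as the gap to the preceding vehicle. The vehicle dynamics play no part in the theorem, so $d$ is an arbitrary signal. Sensor $j$ reports
\begin{equation}\label{model}
D_j(t)=d(t)+\nu_j(t)+\eta_j(t),
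\end{equation}
where $\nu_j$ is noise and $\eta_j$ is an attack signal. The noise bound
\[
\varepsilon:=\max_{j}\|\nu_j\|_\infty,
\]
written $\|\nu\|_\infty$ in \cite{YL}, is finite but unknown. The value $\eta_j(t)$ is arbitrary for $j$ in an unknown set $W(t)$, which may change with $t$, and is zero otherwise. A sensor $j\notin W(t)$ is called \emph{attack-free} at time $t$. Its reading lies within $\varepsilon$ of $d(t)$.

\begin{assumption}\label{a1}
For a known integer $q$ and all $t\geq0$,
\[
\card(W(t))\leq q<N/2.
\]
\end{assumption}

\section{Secure Sensor Fusion under Sensor Attacks}\label{sec:fusion}
The algorithm of \cite{YL} gives each set $J$ of $N-q$ sensors an average and a score,
\begin{align}
\hat d_J(t)&=\frac{1}{N-q}\sum_{j\in J}D_j(t),\label{avg}\\
\pi_J(t)&=\max_{j\in J}|\hat d_J(t)-D_j(t)|.\label{score}
\end{align}
It outputs $\hat d_{\sigma(t)}(t)$, where $\sigma(t)$ is any set of least score:
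\begin{equation}\label{select}
\sigma(t)\in\argmin_{J:\,\card(J)=N-q}\pi_J(t).
\end{equation}
In the proofs, $t$ is fixed and omitted.

\begin{theorem}[Yang and Lv]\label{main}
Under Assumption~\ref{a1}, the error $e(t):=\hat d_{\sigma(t)}(t)-d(t)$ of algorithm \eqref{avg}--\eqref{select} satisfies
\[
|e(t)|\leq3\varepsilon\qquad\text{for all }t\geq0.
\]
\end{theorem}

\textit{Proof:} Let $I$ be a set of $N-q$ attack-free sensors. Since $N-q>q$, the set $\sigma$ contains an attack-free sensor $k$. An average lies between its smallest and largest terms, so
\begin{equation}\label{chain}
|\hat d_\sigma-D_k|\leq\pi_\sigma\leq\pi_I\leq\max_{j\in I}D_j-\min_{j\in I}D_j\leq2\varepsilon.
\end{equation}
Adding $|D_k-d|\leq\varepsilon$ gives $|e|\leq3\varepsilon$.\hfill$\blacksquare$

\begin{remark}
The only property of the average used in \eqref{chain} is that $\pi_I$ is at most the diameter of the readings in $I$. The proof is therefore unchanged if $\hat d_J$ is a median, a midrange or any convex combination of the readings in $J$. With the diameter in place of the range, it also applies to convex combinations of readings in a normed space.
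\end{remark}

\section{Worst-Case Fusion Error}\label{sec:worst}
The chain \eqref{chain} uses one attack-free member of $\sigma$, although there are at least $N-2q$. It also ignores that each reading contributes to the average with which it is compared. Accounting for these two facts gives the exact constant. Put
\[
n=N-q,\qquad s=N-2q,\qquad \rho=\frac{2(n-1)}{n}.
\]
The lower bound below uses three clusters of readings, a type of configuration also used for lower bounds on other aggregation rules \cite{BBFE}.

\begin{theorem}\label{sharp}
Under Assumption~\ref{a1}, algorithm \eqref{avg}--\eqref{select} satisfies $|e(t)|\leq C_{N,q}\,\varepsilon$ for all $t\geq0$, where
\begin{equation}\label{const}
C_{N,q}=1+\rho\min\left\{1,\frac qs\right\}.
\end{equation}
For all integers $N$ and $q$ with $0\leq q<N/2$, there are readings satisfying \eqref{model} and Assumption~\ref{a1} with $\varepsilon=1$, and a minimizer in \eqref{select}, for which equality holds.
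\end{theorem}

\textit{Proof:}

\textbf{1) Upper bound:} Let $I$ be a set of $n$ attack-free sensors. For $j\in I$,
\[
|\hat d_I-D_j|=\frac1n\Big|\sum_{l\in I\setminus\{j\}}(D_l-D_j)\Big|\leq\rho\varepsilon,
\]
so $\pi_\sigma\leq\pi_I\leq\rho\varepsilon$. Choose a set $K\subseteq\sigma$ of $s$ attack-free sensors. Then
\[
s\,e=\sum_{k\in K}\nu_k+\sum_{k\in K}(\hat d_\sigma-D_k).
\]
The deviations $\hat d_\sigma-D_k$ sum to zero over $\sigma$. Hence the last sum, which has $s$ terms, is also minus the sum of the $q$ deviations indexed by $\sigma\setminus K$. It follows that $s|e|\leq s\varepsilon+\min\{s,q\}\rho\varepsilon$, as claimed.

\textbf{2) Equality:} Take $d=0$ and $\varepsilon=1$. If $q=0$, let every reading be $1$. Otherwise $1\leq q\leq n-1$, and we set
\[
p=\min\{q,\lceil n/2\rceil\},\quad M=\max\{p,n-p\},\quad y=\frac{n\rho}{M}.
\]
Then $M$ is the least value of $\max\{r,n-r\}$ over the integers $1\leq r\leq q$. Also $M\leq n-1$, so $y\geq2$. Let one attack-free sensor read $-1$, let the other $n-1$ read $1$, and let the $q$ attacked sensors read $1+y$. A set of $n$ sensors is of one of three kinds.
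\begin{itemize}
\item It has no attacked sensor. Its average is $1-2/n$, and its score is $\rho$.
\item It has both readings $-1$ and $1+y$. Its score is at least $(2+y)/2\geq2>\rho$.
\item It has $r$ readings $1+y$ and $n-r$ readings $1$, with $1\leq r\leq q$. Its average is $1+ry/n$, and its score is $y\max\{r,n-r\}/n\geq\rho$, with equality for $r=p$.
\end{itemize}
A set of the third kind with $r=p$ is thus a minimizer, and its error is $1+py/n=1+\rho p/M$. If $q\leq s$, then $p=q$ and $M=s$. If $q>s$, then $p=M=\lceil n/2\rceil$. In both cases the error equals \eqref{const}.\hfill$\blacksquare$

\begin{remark}
For $N=3q$, formula \eqref{const} gives $3-1/q$. In this case, lower $y$ slightly in the construction. The sets of the third kind with $r=q$ then have score $y/2<\rho$ and are the only minimizers, and their error $1+y/2$ is arbitrarily close to $3-1/q$. Thus no rule for breaking ties makes Theorem~\ref{main} true with a smaller constant independent of $N$ and $q$.
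\end{remark}

\section{Numerical Examples}\label{sec:ex}
Both examples have $d=0$ and $\varepsilon=1$ and can be checked by hand.

\textbf{Example 1.} The simulations of \cite{YL} use $N=3$ and $q=1$, for which $C_{3,1}=2$. Let the readings be $(-1,1,3-\delta)$ with $0<\delta<2$, the third sensor being attacked. The pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ have scores $1$, $2-\delta/2$ and $1-\delta/2$. The algorithm selects $\{2,3\}$, and its error is $2-\delta/2$. In particular, the selected set can contain an attacked sensor. The error bound therefore does not justify treating all of $\sigma(t)$ as attack-free, as is done for isolation in \cite[Section~V-B]{YL}.

\textbf{Example 2.} For $N=6$ and $q=2$, the construction in Theorem~\ref{sharp} gives the readings $(-1,1,1,1,4,4)$. The attack-free readings $(-1,1,1,1)$ and the readings $(1,1,4,4)$ both attain the least score $3/2$. Selecting the latter gives the error $5/2=C_{6,2}$.

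\section{Conclusion}\label{sec:con}
With bounded noise and at most $q<N/2$ attacked sensors at each time, the error bound of Yang and Lv follows from the single chain \eqref{chain}: the output is within $2\varepsilon$ of an attack-free reading, which is within $\varepsilon$ of the true value. Refining this chain gives the exact worst-case factor \eqref{const} under arbitrary tie-breaking, and three is the best factor independent of $N$ and $q$.

\end{document}
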